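\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic,hyperref}

\DeclareMathOperator{\maxdet}{\mathsf{MAXDET}}
\DeclareMathOperator{\greedy}{\mathsf{Greedy}}
\DeclareMathOperator{\ls}{\mathsf{LS}}
\DeclareMathOperator{\vol}{\mathsf{vol}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Tc}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\title{Interactive Coresets for Determinant Maximization:\\ Repeated Greedy and the Optimal Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

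\begin{document}
\maketitle

\begin{abstract}
In \emph{determinant maximization} one selects $k$ out of $n$ vectors in $\RR^d$ so as to maximize their squared volume. When the vectors are split among $m$ machines, composable coresets solve the problem in one round, and the best factor they can achieve is $k^{(1\pm o(1))k}$. We ask what is gained if the machines may look at one another's coresets and run Greedy again. We show that $r$ rounds of $O(k)$ vectors per machine give a factor of $O(k^{1/r})^k$ for all $n$, $d$ and $m$, and that the exponent $1/r$ is optimal. In round $t\ge2$, Greedy is applied to the trace of the $(1-1/t)$-th power of a Gram matrix. This reaches a factor of $2^{O(k)}$ after $O(\log k)$ rounds, but one can do better: for polynomially bounded $m$ and $d$, a second protocol needs only $O(\log k/\log\log k)$ rounds. Together with our lower bound, this determines the round complexity at every accuracy. With polynomially many machines, a factor of $\gamma^k$ takes $\Theta(\log k/\log(\gamma\log k))$ rounds, for every $\gamma$ between a large constant and $k$.
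\end{abstract}

\section{Introduction}

An instance of \emph{determinant maximization} consists of a set $P$ of $n$ vectors in $\RR^d$ and an integer $k\le d$. The task is to choose $k$ vectors $T\subseteq P$ maximizing $\vol(T)^2$, the determinant of their Gram matrix. We denote the maximum by $\maxdet_k(P)$. This is the problem of finding the mode of a determinantal point process of size $k$, and it is a standard way to select a diverse summary. On a single machine, a factor of $e^k$ is achievable in polynomial time \cite{Nik15}, and a factor exponential in $k$ cannot be avoided unless P${}={}$NP \cite{CM13}.

For large inputs the problem has been studied through \emph{composable coresets}. The data is split arbitrarily into $P_1,\dots,P_m$, each machine keeps a small subset of its part, and the problem is solved on the union of these subsets. Indyk, Mahabadi, Oveis Gharan and Rezaei \cite{IMOR20} obtained a factor of $\tilde O(k)^k$ with $\tilde O(k)$ vectors per machine, and proved that coresets of polynomial size lose $k^{(1-o(1))k}$. They also showed that local search achieves $O(k)^{2k}$ \cite{MIOR19}. Gollapudi, Mahabadi and Sivashankar \cite{GMS23} then proposed to explain the good behavior of Greedy in this setting by its \emph{local optimality}.

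The gap between $k^k$ and $e^k$ arises because a machine cannot tell which directions the other machines already cover. One more round of communication would tell it a good deal. However, the iterative methods we know of are not designed for few rounds. For $k=d$, the John ellipsoid iteration of \cite{CCLY19} can be distributed, but it takes $O(\log(n/d))$ rounds. The general methods for LP-type problems \cite{AKZ19,CGW25} take a number of rounds that is polynomial in the dimension. The closest work concerns maximum coverage, for which Assadi and Khanna \cite{AK18} proved a trade-off of $k^{\Theta(1/r)}$ for every fixed number $r$ of rounds.

\paragraph{Our contribution.} We show that $r$ rounds divide the exponent of the loss by $r$. Local search followed by $r-1$ runs of Greedy achieves $O(k^{1/r})^k$ (Theorem~\ref{thm:greedy}). In particular, $k$ more greedily chosen vectors per machine already improve $k^k$ to $O(k)^{k/2}$. No protocol with messages of polynomial length improves the base $k^{1/r}$ by more than a polylogarithmic factor (Theorem~\ref{thm:lower}).

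These two bounds leave the number of rounds needed for a factor of $2^{O(k)}$ between $\log k/\log\log k$ and $\log k$. We close this gap for polynomially bounded $m$ and $d$, and it is the lower bound that is tight (Theorem~\ref{thm:fast}).

\subsection{Preliminaries}

Throughout, $P=\bigcup_iP_i$ is a finite set of nonzero vectors of rank at least $k$, and $\opt=\maxdet_k(P)$. For a multiset $T$ we write $A(T)=\sum_{p\in T}pp^\top$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$.

\begin{definition}[Interactive Coreset]
In each round of a protocol, all machines simultaneously post some of their own vectors. A post may depend on the machine's data and on all posts from earlier rounds. The set of vectors posted so far is the \emph{pool}. The protocol has factor $\alpha$ if the final pool $X$ satisfies $\opt\le\alpha\maxdet_k(X)$.
\end{definition}

A composable coreset is a protocol with one round.

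\subsubsection{Greedy and Local Search}

For $0<q<1$ let $F_q(T)=\tr A(T)^q$. The algorithm $\greedy_q(P)$ starts from $T=\emptyset$ and, $k$ times, adds a vector $p\in P$ that maximizes $F_q(T+p)$. Repetitions are allowed. For linearly independent $T$ we have $F_q(T)=|T|+q\ln\vol(T)^2+O(q^2)$. Thus the usual greedy algorithm for volume is the limit $q\to0$, while the limit $q\to1$ always takes the longest vector.

For local search, let $K=\min\{2k,\rank P\}$, and let $e_K(C)$ be the sum of $\vol(T)^2$ over all ways of choosing $K$ elements $T$ from the multiset $C$. By the Cauchy--Binet formula, this is the $K$-th elementary symmetric polynomial of the eigenvalues of $A(C)$. The algorithm $\ls(P)$ starts with three copies each of the first $K$ vectors chosen by the usual greedy algorithm. It swaps an element of $C$ for a vector of $P$ as long as this multiplies $e_K(C)$ by more than $4/3$. Its output has $3K\le6k$ elements. By the $(K!)^2$ guarantee for Greedy \cite{CM09}, it makes $O(k\log 2k)$ swaps.

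\begin{remark}
We do not use the bound of $1+\sqrt k$ on the local optimality of the usual greedy algorithm stated in \cite{GMS23}, because it fails on Kahan's matrices \cite{Kah66}. For $k=3$, Greedy may select the first three of $(25,0,0)$, $(-20,15,0)$, $(-20,-12,9)$, $(20,12,9)$. Exchanging the first for the fourth multiplies the volume by $2.88>1+\sqrt3$. For $q>0$, local optimality does hold (Claim~\ref{clm:local}).
\end{remark}

\subsubsection{Enclosing Ellipsoids}

A matrix $S\succ0$ \emph{encloses} $X$ if $p^\top S^{-1}p\le1$, or equivalently $pp^\top\preceq S$, for all $p\in X$. It is \emph{flat} if $\lambda_k(S)=\lambda_d(S)$. Put $\Lambda_j(S)=\lambda_1(S)\cdots\lambda_j(S)$. Any $j$ vectors $T$ satisfy
\begin{equation}\label{eq:vol}
\vol(T)^2\le\Lambda_j(S)\vol(S^{-1/2}T)^2 .
\end{equation}
So by Hadamard's inequality, $\maxdet_j(X)\le\Lambda_j(S)$ whenever $S$ encloses $X$. Nikolov's duality and rounding theorems give a converse.

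\begin{theorem}[{\cite[Section 4]{Nik15}}]\label{thm:nik}
Every finite set $X$ of rank at least $k$ is enclosed by a flat matrix $S$ with $\Lambda_k(S)\le e^k\maxdet_k(X)$.
\end{theorem}

The matrix is found by convex programming in the span of $X$. It is made flat by raising all eigenvalues below $\lambda_k$ to $\lambda_k$.

We also use the weighted geometric mean $G\#_aS=G^{1/2}(G^{-1/2}SG^{-1/2})^aG^{1/2}$, for $0\le a\le1$. It satisfies (see \cite{AH94})
\begin{equation}\label{eq:mean}
G\#_aS\preceq(1-a)G+aS,\qquad \Lambda_k(G\#_aS)\le\Lambda_k(G)^{1-a}\Lambda_k(S)^a .
\end{equation}

\subsection{Outline of our approach}

Our starting point is the following question.
\[\textit{How much better does Greedy become if it is run again after seeing the other coresets?}\]
Algorithm~\ref{alg:main} feeds the pool back to the machines as an ellipsoid $G_t$, in whose norm the directions that are already well covered look short. As this norm becomes more reliable, the exponent $q$ moves from $0$ towards $1$, so the machines care less about diversity and more about length.

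\begin{algorithm}[H]
\caption{Repeated Greedy}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} Point sets $P_1,\dots,P_m\subset\RR^d$ and integers $k,r$.
\STATE Machine $i$ posts $C_i=\ls(P_i)$.
\STATE Obtain $S_1$ by applying Theorem~\ref{thm:nik} to the pool, and set $G_1=S_1$.
\FOR{$t=2$ {\bfseries to} $r$}
\STATE Machine $i$ runs $\greedy_{1-1/t}(G_{t-1}^{-1/2}P_i)$ and posts the corresponding vectors of $P_i$.
\STATE Obtain $S_t$ by applying Theorem~\ref{thm:nik} to the pool, and set $G_t=G_{t-1}\#_{1/t}S_t$.
\ENDFOR
\STATE {\bfseries Return} the pool.
\end{algorithmic}
\end{algorithm}

Each $C_i$ spans the same space as $P_i$ or has rank at least $2k$, so the pool has rank at least $k$. If there is a coordinator, it only has to broadcast $S_t$, which is described by $k$ vectors and a scalar.

\begin{theorem}\label{thm:greedy}
For every $r\ge1$, Algorithm~\ref{alg:main} has factor $\left(52e\cdot\min\{m,k\}^{1/r}\right)^k$. Each machine posts at most $6k$ vectors in the first round and $k$ vectors in each later round.
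\end{theorem}

In Section~\ref{sec:greedy} we show that every $P_i$ lies in an ellipsoid whose axes, measured against $G_t$, have a bounded moment of order $t$. The local optimality of Greedy raises this order by one in each round.

To go faster, observe that once the pool is nearly optimal, its ellipsoid can grow substantially in only a few directions per round. If the directions about which the machines are still uncertain are spread evenly, then most of them avoid these few directions and are resolved at once. Section~\ref{sec:fast} turns this into a protocol.

\begin{theorem}\label{thm:fast}
Let $\ell=\ln(16dm)$. There is a deterministic protocol with $O(\ell/\log\ell)$ rounds and factor $2^{O(k)}$ in which every post has $O(kd^2\log\ell)$ vectors.
\end{theorem}

Section~\ref{sec:lower} proves the lower bound, which also allows randomness and side messages.

\begin{theorem}\label{thm:lower}
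There is a constant $c>0$ with the following property. Let $d=k\ge3$ and $s\ge1$, and suppose $\kappa=\min\{m,k/\ln(sk)\}\ge3$. Consider a randomized $r$-round protocol in which every post consists of at most $s$ vectors and $s$ further bits. On some input, with probability at least $9/10$, its final pool $X$ satisfies
\[\opt\ge\left(\frac{c\,\kappa^{1/r}}{\ln\kappa}\right)^k\maxdet_k(X).\]
\end{theorem}

\begin{corollary}
Let $m=k^{\Theta(1)}$ and $d\le k^{O(1)}$, and allow posts of polynomial size. For every $\gamma$ between a sufficiently large constant and $k$, the number of rounds needed for factor $\gamma^k$ is
\[\Theta\left(\frac{\log k}{\log\gamma+\log\log k}\right).\]
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:greedy} with $r=\lceil2\ln k/\ln\gamma\rceil$ if $\gamma\ge\ln k$, and Theorem~\ref{thm:fast} otherwise. Theorem~\ref{thm:lower} gives $r\ge\ln\kappa/\ln(c^{-1}\gamma\ln\kappa)$ with $\kappa=k^{\Theta(1)}$.
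\end{proof}

Several of the underlying ideas come from earlier work. The geometric averaging in Algorithm~\ref{alg:main} is a matrix analogue of the multiplicative algorithm for D-optimal design \cite{STT78,CCLY19}, which keeps a weight for every point and therefore depends on $n$. The first round adapts the local search of \cite{BMV23}. Gaining a doubly logarithmic factor by taking large steps, and charging congestion to progress, is the idea behind the vertex cover algorithm of \cite{BCS17}. The round elimination in our lower bound follows \cite{ANRW15,AK18}, and its hidden rotations follow \cite{IMOR20}.

\section{Repeated Greedy Divides the Exponent}\label{sec:greedy}

\begin{theorem}[Moment Bound]\label{thm:moment}
Run Algorithm~\ref{alg:main}, taking for $S_t$ any flat matrix that encloses the pool after round $t$. For all $i$ and $t$ there is a matrix $Q\succ0$ enclosing $P_i$ such that
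\begin{equation}\label{eq:moment}
\sum_{j=1}^k\lambda_j(G_t^{-1}Q)^t\le52^t\,k .
\end{equation}
In particular, $52k^{1/t}G_t$ encloses $P$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:araki} and Claims~\ref{clm:ls} and~\ref{clm:local}, which are stated below. By Claim~\ref{clm:ls}, the matrix $A(C_i)+6S_t$ encloses $P_i$ for every $t$. Also $\tr(S_t^{-1}A(C_i))\le6k$, since $S_t$ encloses $C_i$. For $t=1$ we may therefore take $Q=A(C_i)+6S_1$, for which the left side of \eqref{eq:moment} is at most $12k$.

Let $t\ge2$ and $q=1-1/t$, and let $Q$ be the matrix from round $t-1$. Apply the map $G_{t-1}^{-1/2}$ to all vectors and ellipsoids, so that $G_{t-1}=I$ and $G_t=S_t^{1/t}$. Let $T$ be the multiset that machine $i$ posts in round $t$.

We first bound $F_q(T)$. Let $a_j$ be the nonzero eigenvalues of $A(T)$, of which there are at most $k$. Let $u_j$ be corresponding orthonormal eigenvectors and put $z_j=u_j^\top Qu_j$. Jensen's inequality and Ky Fan's maximum principle give
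\[
\sum_j\frac{a_j}{z_j}\le\sum_ja_ju_j^\top Q^{-1}u_j=\tr(Q^{-1}A(T))\le k,
\qquad
\sum_jz_j^{t-1}\le\sum_ju_j^\top Q^{t-1}u_j\le52^{t-1}k .
\]
Since $q/(1-q)=t-1$, H\"older's inequality yields
\[F_q(T)=\sum_j(a_j/z_j)^qz_j^q\le k^q(52^{t-1}k)^{1-q}=52^qk .\]

Now let $Z=A(T)+A(C_i)+6S_t$. For every $p\in P_i$ we have $Z\succeq A(T)+pp^\top$, so Claim~\ref{clm:local} gives $p^\top Z^{-1/t}p\le52^q/q$. Hence $Q'=(52^q/q)Z^{1/t}$ encloses $P_i$. By Lemma~\ref{lem:araki} and $q^{-t}\le4$,
\[
\sum_{j=1}^k\lambda_j(S_t^{-1/t}Q')^t\le4\cdot52^{t-1}\sum_{j=1}^k\lambda_j(S_t^{-1}Z)\le4\cdot52^{t-1}(k+6k+6k)=52^tk .
\]
The second inequality holds because $S_t$ encloses both $T$ and $C_i$.
\end{proof}

The following lemma is a consequence of Araki's log-majorization \cite{Ara90}; see also \cite{AH94}.

\begin{lemma}[Araki--Lieb--Thirring]\label{lem:araki}
For $M,Z\succ0$ and $t\ge1$,
\[\sum_{j=1}^k\lambda_j(M^{1/t}Z^{1/t})^t\le\sum_{j=1}^k\lambda_j(MZ).\]
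\end{lemma}

\begin{claim}\label{clm:ls}
If a flat matrix $S$ encloses $C=\ls(P_i)$, then $A(C)+6S$ encloses $P_i$.
\end{claim}
\begin{proof}
Fix $p\in P_i$ and sum $e_K$ over the $3K+1$ ways of deleting one element from $C+p$. Each choice of $K$ elements survives $2K+1$ of the deletions, so
\[(2K+1)\,e_K(C+p)\le\tfrac43(3K+1)\,e_K(C).\]
Thus $e_K(C+p)\le2e_K(C)$.

Work in an eigenbasis of $A(C)$. Let $\lambda$ be its vector of eigenvalues, and let $\lambda^{(j)}$ be $\lambda$ with entry $j$ set to zero. At least $K$ eigenvalues are positive, so $\mu_j=e_K(\lambda^{(j)})/e_{K-1}(\lambda^{(j)})$ is well defined. We have
\[e_K(C+p)-e_K(C)=\sum_jp_j^2\,e_{K-1}(\lambda^{(j)}),\qquad e_K(C)=(\lambda_j+\mu_j)\,e_{K-1}(\lambda^{(j)}),\]
and therefore $\sum_jp_j^2/(\lambda_j+\mu_j)\le1$.

If $K=\rank P_i$, then $p$ is supported on the $K$ coordinates with $\lambda_j>0$, and $\mu_j=0$ on these coordinates. So $pp^\top\preceq A(C)$.

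Otherwise $K=2k$, and we use an estimate from \cite{GS12}. Every monomial of $e_K$ contains at least $k+1$ variables of index at least $k$, so $(k+1)\mu_j\le\sum_{l\ge k}\lambda_l$. Let $\Pi$ project onto the last $d-k+1$ eigenvectors of $S$. As $S$ is flat and encloses $C$, we have $\|\Pi v\|^2\le\lambda_d(S)$ for all $v\in C$. Hence
\[\sum_{l\ge k}\lambda_l\le\tr(\Pi A(C))\le6k\lambda_d(S).\]
It follows that $\mu_j\le6\lambda_d(S)$ for all $j$, and so $pp^\top\preceq A(C)+6S$.
\end{proof}

\begin{claim}[Local Optimality]\label{clm:local}
Let $T=\greedy_q(P_i)$ and $p\in P_i$. For every $Z\succ0$ with $Z\succeq A(T)+pp^\top$,
\[q\,p^\top Z^{q-1}p\ \le\ F_q(T+p)-F_q(T)\ \le\ F_q(T)/k .\]
\end{claim}
\begin{proof}
For every $A\succeq0$,
\[\tr(A+pp^\top)^q-\tr A^q=\lim_{\delta\downarrow0}\ q\int_0^1p^\top(\delta I+A+xpp^\top)^{q-1}p\,dx .\]
The function $y\mapsto y^{q-1}$ reverses the semidefinite order, by the L\"owner--Heinz theorem. This proves the first inequality. It also shows that the gain from adding $p$ can only decrease as $A$ grows, which is the submodularity observed in \cite{FG13}. So each of the $k$ greedy steps gained at least $F_q(T+p)-F_q(T)$, and these gains sum to $F_q(T)$.
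\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Split an optimal solution into parts $O_i\subseteq P_i$ of sizes $k_i$, omitting the empty ones. Let $Q_i$ be given by Theorem~\ref{thm:moment} for $t=r$. By \eqref{eq:vol} and the AM--GM inequality,
\[\vol(G_r^{-1/2}O_i)^2\le\prod_{j\le k_i}\lambda_j(G_r^{-1}Q_i)\le52^{k_i}(k/k_i)^{k_i/r}.\]
The distribution $(k_i/k)$ has entropy at most $\ln\min\{m,k\}$, so $\prod_i(k/k_i)^{k_i}\le\min\{m,k\}^k$. The volume of a union is at most the product of the volumes of its parts, so \eqref{eq:vol} gives
\[\opt\le\left(52\min\{m,k\}^{1/r}\right)^k\Lambda_k(G_r).\]
Finally, \eqref{eq:mean} gives $\Lambda_k(G_r)\le\prod_t\Lambda_k(S_t)^{1/r}\le e^k\maxdet_k(X)$, where $X$ is the final pool.
\end{proof}

\section{Fewer Than Logarithmically Many Rounds Suffice}\label{sec:fast}

We now prove Theorem~\ref{thm:fast}. If $\ell$ is bounded then so is $k$, and one round of Algorithm~\ref{alg:main} suffices. So assume that $\ell$ is large, and set
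\[R=\lceil120\ell/\ln\ell\rceil,\qquad\rho=52\ell^{1/10},\qquad\beta=32\ell,\qquad\eps=\frac1{8R}.\]
These satisfy $52d^{1/R}\le\rho$, $e^{3\beta\eps}\le\rho$ and $\rho^{-1/2}\ge2/R$.

Let $h(u)=e^{\beta u}-1-\beta u$ for $u\ge0$, and $h(u)=0$ for $u<0$. This function is convex, nondecreasing and continuously differentiable, and
\begin{equation}\label{eq:h}
h(u)\le e^{\beta u}\le1+h'(u)/\beta .
\end{equation}
For $G,V\succ0$, we call the numbers $\sigma_j=\lambda_j(GV)^{1/2}$ the \emph{levels} of $(G,V)$, and we define
\[\Phi_t(G,V)=\sum_{j=1}^dh(t\eps-\sigma_j).\]
This is convex in $V$, because $y\mapsto h(t\eps-\sqrt y)$ is convex. Machine $i$ will maintain a matrix $V_i$ with $p^\top V_ip\le2$ on $P_i$. If all levels of $(G,V_i)$ exceed a constant, then a constant multiple of $G$ encloses $P_i$. The potential $\Phi_t$ penalizes the levels that have fallen behind the schedule $t\eps$.

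\subsection{The Protocol}

There are three phases of $R$ rounds each.

\paragraph{Phase 1.} Run Algorithm~\ref{alg:main}. Its pool $X^0$ satisfies
\begin{equation}\label{eq:phase1}
\opt\le(e\rho)^k\maxdet_k(X^0).
\end{equation}
Let $\psi=\maxdet_k(X^0)/\maxdet_{k-1}(X^0)$, with $\maxdet_0=1$. The other two phases are run in parallel for each of the $O(k\log\ell)$ powers of two $\phi$ in the interval $[\psi/k^2,\,2(e^2\rho)^k\psi]$. Each run has its own pool, which starts as $X^0$. We describe one run. Let $S(X)$ be the matrix of least determinant that encloses $X$ and satisfies $S(X)\succeq\phi I$.

\paragraph{Phase 2.} Run Algorithm~\ref{alg:main} with $d$ in place of $k$, so that every matrix is flat, and use $S(\cdot)$ to enclose the pool. From now on, $G_0$ denotes the arithmetic mean of the $R$ matrices $S(\cdot)$ used in this phase. By Theorem~\ref{thm:moment} and \eqref{eq:mean}, the matrix $\rho G_0$ encloses $P$.

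\paragraph{Phase 3.} We restart the round count. Let $X_t$ be the pool after $t$ rounds of this phase, let $S_t=S(X_t)$, and set $V_{i,0}=(\rho G_0)^{-1}$. For $t=0,\dots,R-1$, put $\tilde G_t=G_t+S_t/R$ and do the following.
\begin{enumerate}
\item Machine $i$ minimizes $f_i(W)=\Phi_{t+1}(\tilde G_t,V_{i,t}+W/R)$ over all $0\preceq W\preceq I/\phi$ such that $p^\top Wp\le1$ for every $p\in P_i$. Let $W_i$ be the unique minimizer of least Frobenius norm. The machine posts at most $\binom{d+1}2+1$ vectors whose constraints alone give the same $W_i$.
\item Everyone computes $V_{i,t+1}=V_{i,t}+W_i/R$ for all $i$, and the same minimizer $G_{t+1}$ of
\begin{equation}\label{eq:balance}
\sum_i\Phi_{t+1}(G,V_{i,t+1})+\beta m\ln\det G\qquad\text{over }G\succeq\tilde G_t .
\end{equation}
\end{enumerate}

The vectors in step 1 exist by Helly's theorem. Indeed, consider the matrices $0\preceq W\preceq I/\phi$ for which $(f_i(W),\|W\|_F)$ is lexicographically smaller than $(f_i(W_i),\|W_i\|_F)$. They form a convex set in a space of dimension $\binom{d+1}2$. No point of this set satisfies all the constraints, so some $\binom{d+1}2+1$ constraints already exclude all of it. The minimum in step 2 is attained because $\Phi_{t+1}\ge0$ and $\ln\det G$ has compact sublevel sets on $G\succeq\tilde G_t$.

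By construction, $p^\top V_{i,t}p\le2$ on $P_i$. All levels that occur are at least $\rho^{-1/2}$, since $G_t$ and $V_{i,t}$ only grow. Finally, $S_{t+1}^{-1}$ satisfies all the posted constraints, so
\begin{equation}\label{eq:helly}
f_i(W_i)\le f_i(S_{t+1}^{-1}).
\end{equation}
Thus each machine does at least as well as if the \emph{next} ellipsoid enclosed all of its data.

\subsection{The Analysis}

The matrix $S(X)^{-1}$ maximizes $\ln\det$ over a convex set, and this set contains $S(X')^{-1}$ for every $X'\supseteq X$. The first-order condition gives
\begin{equation}\label{eq:first}
\tr\left(S(X')^{-1}S(X)\right)\le d\qquad\text{for }X\subseteq X'.
\end{equation}
Write $\Delta_t=\ln\det S_{t+1}-\ln\det S_t$.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We use Claims~\ref{clm:spread} and~\ref{clm:growth}, which are proved below.

\emph{Choosing the run.} Let $X^*$ be the union of all the final pools. Apply Theorem~\ref{thm:nik} to $X^*$ to get $S^*$, and let $\phi^*=\lambda_k(S^*)$. By \eqref{eq:phase1},
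\[\phi^*=\frac{\Lambda_k(S^*)}{\Lambda_{k-1}(S^*)}\le\frac{e^k\opt}{\maxdet_{k-1}(X^0)}\le(e^2\rho)^k\psi .\]
If $T$ is an optimal $k$-subset of $X^0$, then $A(T)\preceq kS^*$, and so
\[k\phi^*\ge\lambda_k(A(T))\ge e_k(T)/e_{k-1}(T)\ge\psi/k .\]
Hence some run has $\phi^*\le\phi\le2\phi^*$, and we fix this run. Comparing $S_R$ with $(\phi/\phi^*)S^*$ gives
\begin{equation}\label{eq:SR}
\phi^{k-d}\det S_R\le2^k\Lambda_k(S^*)\le(2e)^k\maxdet_k(X^*).
\end{equation}
On the other hand, $\phi^{k-d}\det S_0\ge\Lambda_k(S_0)\ge\maxdet_k(X^0)$. With \eqref{eq:phase1}, this shows that $\sum_t\Delta_t\le k\ln(2e^2\rho)$.

\emph{The matrix $G_R$ is small.} Let $\iota_t=\ln\det G_{t+1}-\ln\det\tilde G_t$. Compare $G_{t+1}$ with $\tilde G_t$ in \eqref{eq:balance}, and then use \eqref{eq:helly} and Claim~\ref{clm:growth}. This gives
\[\sum_i\Phi_{t+1}(G_{t+1},V_{i,t+1})+\beta m\,\iota_t\le\sum_i\Phi_t(G_t,V_{i,t})+72m\rho^2\Delta_t .\]
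Since $\Phi_0=0$ and $\Phi_R\ge0$, for large $\ell$ we obtain
\[\sum_t\iota_t\le\frac{72\rho^2\ln(2e^2\rho)}{\beta}\,k\le k .\]
Let $\bar G_t=G_0+\frac1R\sum_{u<t}S_u$, so that $\bar G_t\preceq G_t$. Adding $S_t/R$ increases $\ln\det G_t$ by no more than it increases $\ln\det\bar G_t$. Therefore $\det G_R\le e^k\det\bar G_R$. By \eqref{eq:first} we have $\tr(S_R^{-1}\bar G_R)\le2d$, so $\det\bar G_R\le2^d\det S_R$. As $G_R\succeq\bar G_R\succeq2\phi I$, inequality \eqref{eq:SR} yields
\[\Lambda_k(G_R)\le(2\phi)^{k-d}\det G_R\le(2e)^{2k}\maxdet_k(X^*).\]

\emph{A multiple of $G_R$ encloses $P$.} By Claim~\ref{clm:spread} with $t=R$, every level $\sigma$ of $(G_R,V_{i,R})$ satisfies $\beta(1/8-\sigma)\le\ln(3m\sqrt\rho)\le2\ell$. So $\sigma\ge1/16$, which means that $G_R^{-1}\preceq256V_{i,R}$. Thus $512G_R$ encloses $P$, and $\opt\le512^k\Lambda_k(G_R)\le2^{O(k)}\maxdet_k(X^*)$.
\end{proof}

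The first claim says that the lagging directions of the machines are spread evenly.

\begin{claim}\label{clm:spread}
In coordinates where $G_t=I$,
\[\sum_i\exp\left(\beta\big(t\eps I-V_{i,t}^{1/2}\big)\right)\preceq3m\sqrt\rho\,I .\]
\end{claim}
\begin{proof}
This is clear for $t=0$. For $t\ge1$ and a unit vector $y$, the matrices $I+xyy^\top$ with $x\ge0$ are feasible in the problem \eqref{eq:balance} that defined $G_t$. The derivative of its objective at $x=0$ is therefore nonnegative:
\[\beta m-\frac12\sum_iy^\top V_{i,t}^{1/2}\,h'\big(t\eps I-V_{i,t}^{1/2}\big)\,y\ge0 .\]
Since $V_{i,t}^{1/2}\succeq\rho^{-1/2}I$, we get $\sum_ih'(t\eps I-V_{i,t}^{1/2})\preceq2\beta m\sqrt\rho\,I$. Now apply \eqref{eq:h}.
\end{proof}

The second claim says that the potential grows only in proportion to the progress of the pool.

\begin{claim}\label{clm:growth}
For $0\le t<R$,
\[\sum_i\Phi_{t+1}\big(\tilde G_t,\,V_{i,t}+S_{t+1}^{-1}/R\big)\le\sum_i\Phi_t(G_t,V_{i,t})+72m\rho^2\Delta_t .\]
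\end{claim}
\begin{proof}
Use coordinates where $G_t=I$, and write $S=S_t$ and $M=S_{t+1}^{-1}$. Let $\nu_j$ be the eigenvalues of $MS$. By \eqref{eq:first},
\[\Delta_t=-\sum_j\ln\nu_j\ge\sum_j(\nu_j-1-\ln\nu_j).\]
The terms on the right are nonnegative, and they exceed $1/6$ when $\nu_j<1/2$. So the quadratic form $M-\frac12S^{-1}$ is nonnegative on a subspace of codimension at most $6\Delta_t$.

\emph{The exceptional directions.} For $x\ge\rho^{-1/2}$ define
\[K_x=M/R+x^2\left(I-(I+S/R)^{-1}\right)\succeq0 .\]
For every $y>0$ we have $\frac1{2Ry}+\frac{x^2y}{R+y}\ge\frac xR$. This follows from the AM--GM inequality if $y\le R$, and from $x\ge2/R$ otherwise. Hence $K_x$ has at most $6\Delta_t$ eigenvalues below $x/R$. Let $E_x$ be the projection onto the corresponding eigenvectors, so that $K_x\succeq\frac xR(I-E_x)$.

For $\rho^{-1/2}\le x\le1$, let $\hat x$ be the largest number of the form $2^l\rho^{-1/2}$ that is at most $x$. Then
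\begin{equation}\label{eq:K}
K_x\succeq K_{\hat x}\succeq4\eps x\,(I-E_{\hat x}).
\end{equation}
There are at most $\sqrt\rho$ values of $\hat x$, so the sum $E$ of the projections $E_{\hat x}$ has $\tr E\le6\sqrt\rho\,\Delta_t$. Note that $E$ is the same for all machines.

\emph{Counting levels.} Fix a machine and write $V=V_{i,t}$. Let $\Pi(x)$ be the spectral projection of $V^{1/2}$ for the eigenvalues below $x$. Let $n(x)$ be the number of levels of $(I+S/R,\,V+M/R)$ below $x$. We show that for $\rho^{-1/2}\le x\le1$,
\begin{equation}\label{eq:count}
n(x)\le\tr\Pi(x-\eps)+4\tr\big(E\,\Pi(x+2\eps)\big).
\end{equation}
By Sylvester's law of inertia, $n(x)$ is the number of negative eigenvalues of
\[V+M/R-x^2(I+S/R)^{-1}=V-x^2I+K_x .\]
Put $a=4\eps x$ and $\Pi=\Pi(x+2\eps)$. The triangle inequality gives $E_{\hat x}\preceq2\Pi E_{\hat x}\Pi+2(I-\Pi)$. So by \eqref{eq:K},
\[V-x^2I+K_x\succeq V-(x^2-a)I-2a\,\Pi E_{\hat x}\Pi-2a(I-\Pi).\]
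The right side commutes with $\Pi$. It is nonnegative on the kernel of $\Pi$, where the eigenvalues of $V$ are at least $(x+2\eps)^2\ge x^2+a$. On the range of $\Pi$ it is the sum of
\[V-(x^2-a/2)I\qquad\text{and}\qquad\tfrac a2\,(I-4\Pi E_{\hat x}\Pi).\]
The first matrix has at most $\tr\Pi(x-\eps)$ negative eigenvalues, because $x^2-a/2\le(x-\eps)^2$. The second has at most $4\tr(E_{\hat x}\Pi)\le4\tr(E\Pi)$. The number of negative eigenvalues is subadditive, and \eqref{eq:count} follows.

\emph{Integrating.} We have $h(b-\sigma)=\int_\sigma^\infty h'(b-x)\,dx$ for all $b$ and $\sigma$. Using this with $b=(t+1)\eps\le1$, together with \eqref{eq:count},
\begin{align*}
\Phi_{t+1}(I+S/R,\,V+M/R)&=\int_{\rho^{-1/2}}^1h'\big((t+1)\eps-x\big)\,n(x)\,dx\\
&\le\Phi_t(I,V)+4\tr\left(E\,h\big((t+3)\eps I-V^{1/2}\big)\right).
\end{align*}
By \eqref{eq:h} and Claim~\ref{clm:spread}, the sum of the last term over all machines is at most
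\[4\cdot6\sqrt\rho\,\Delta_t\cdot e^{3\beta\eps}\cdot3m\sqrt\rho\le72m\rho^2\Delta_t .\qedhere\]
\end{proof}

\section{The Trade-off is Tight}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Set $w=10sk^2$ and $N=400k^3w$, so that $\ln(sk)\le\ln N=O(\ln(sk))$. Let
\[B=\left\lfloor\min\{m,k/\lceil\ln N\rceil\}^{1/r}\right\rfloor,\qquad b=\lfloor k/B^r\rfloor,\qquad L=\lceil B/\ln\kappa\rceil,\qquad\eta=64/L .\]
By taking $c$ small we may assume that $\kappa^{1/r}/\ln\kappa$ exceeds a large constant, since otherwise the statement is trivial. Then $\Omega(\kappa^{1/r})\le B\le\kappa^{1/r}$, $b\ge\ln N$, and $64\le L\le2B/\ln\kappa<B$.

\begin{lemma}\label{lem:pack}
For every integer $u\ge\ln N$ there are linear isometries $E_1,\dots,E_N:\RR^u\to\RR^{(L+1)u}$ such that $\|E_a^\top E_{a'}\|^2\le\eta$ whenever $a\ne a'$.
\end{lemma}
\begin{proof}
Choose the isometries independently and uniformly. For fixed unit vectors $x,y$, the bound on spherical caps gives $\Pr[|\langle E_ax,E_{a'}y\rangle|>4/\sqrt L]\le2e^{-8u}$. The operator norm is at most twice the maximum over $x,y$ in a $1/4$-net of the sphere, and there is such a net of size at most $9^u$. The union bound applies because $N^2\,81^ue^{-8u}<1$.
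\end{proof}

\paragraph{The hard distribution.} We define distributions $\Dc_0,\dots,\Dc_r$. A sample from $\Dc_t$ gives an input to each of at most $B^t$ machines. An input determines an indexed list of unit vectors in $\RR^{bB^t}$, and the sample designates some of these vectors as \emph{targets}. In $\Dc_0$, one machine holds the standard basis of $\RR^b$, and all of its vectors are targets.

For $t\ge1$, let $u=bB^{t-1}$ and take $E_1,\dots,E_N$ from Lemma~\ref{lem:pack}. Fix an orthogonal decomposition
\[\RR^{Bu}=H\oplus U_1\oplus\dots\oplus U_{B-L},\qquad\dim H=Lu,\quad\dim U_j=u .\]
For all $j$ and $a$, fix a linear isometry $J_{j,a}:\RR^{(L+1)u}\to H\oplus U_j$ that maps the range of $E_a$ onto $U_j$. Draw a uniformly random orthogonal matrix $O$, and give one machine an orthonormal basis of $OH$. The other machines form $B-L$ groups. Independently for each group $j$, do the following.
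\begin{enumerate}
\item Draw a uniform index $a_j\in[N]$ and a sample $(Y^i)_i$ from $\Dc_{t-1}$. Put $J_j=OJ_{j,a_j}$.
\item Give machine $i$ of the group the map $J_j$ and a list $Y^i_1,\dots,Y^i_N$. Here $Y^i_{a_j}=Y^i$, and every other entry is a fresh independent sample from the marginal law of $Y^i$.
\item The vectors of this machine are the $J_jE_ay$, where $a\in[N]$ and $y$ is a vector of $Y^i_a$. Such a vector is a target if $a=a_j$ and $y$ is a target.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Claims~\ref{clm:geom} and~\ref{clm:hide} below. Draw a sample from $\Dc_r$, and give one machine the remaining $k-bB^r$ standard basis vectors of $\RR^k$. Let $\Tc$ be the span of the targets. Round every coordinate towards zero to a multiple of $k^{-2}$, which moves each vector by at most $k^{-3/2}$. By Claim~\ref{clm:geom}, the data contained an orthonormal basis before rounding, so $\opt\ge(1-1/k)^{2k}\ge4^{-k}$.

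After rounding, every post can be written with $w$ bits. After $r-1$ rounds, each machine knows all of the at most $rs\le w$ vectors that it will ever post. So by Claim~\ref{clm:hide}, with probability at least $9/10$ no target is posted. In that case Claim~\ref{clm:geom} and $\eta\ge1/k$ show that every $p\in X$ has $\|p\|\le1$ and $\|\Pi_\Tc p\|^2\le4\eta$. Hence $5(I+\eta^{-1}\Pi_\Tc)^{-1}$ encloses $X$, and
\[\maxdet_k(X)\le5^k\eta^{\dim\Tc}.\]
Since $\dim\Tc=b(B-L)^r\ge bB^r(1-rL/B)$ and $k-bB^r<B^r\le k/b$, we have
\[k-\dim\Tc\le\frac kb+\frac{2rk}{\ln\kappa},\qquad\text{while}\qquad\ln\frac1\eta\le\ln B\le\frac{\ln\kappa}r\le b .\]
It follows that $\eta^{\dim\Tc}\le e^{3k}\eta^k$. As $\eta=O(\kappa^{-1/r}\ln\kappa)$, the theorem follows by averaging over the input.
\end{proof}

\begin{claim}\label{clm:geom}
In every sample from $\Dc_t$, the vectors include an orthonormal basis of the whole space, the targets span a subspace $\Tc$ of dimension $b(B-L)^t$, and every other vector $p$ has $\|\Pi_\Tc p\|^2\le\eta$.
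\end{claim}
\begin{proof}
We use induction on $t$. The map $J_jE_{a_j}$ carries the sample of group $j$ isometrically onto $OU_j$. The spaces $OU_j$ and $OH$ are orthogonal and together span the whole space. This proves the first two statements. It also proves the third for the basis of $OH$ and for the vectors with $a=a_j$.

A vector $J_jE_ay$ with $a\ne a_j$ lies in $O(H\oplus U_j)$. Its projection onto $\Tc$ is therefore no longer than its projection onto $OU_j$, which has length $\|E_{a_j}^\top E_ay\|\le\sqrt\eta$.
\end{proof}

\begin{claim}\label{clm:hide}
Suppose the machines receive a sample from $\Dc_t$, exchange $t-1$ rounds of $w$-bit messages, and then each name at most $w$ of their own vectors. Let $\delta_t$ be the supremum, over all protocols, of the probability that a target is named. Then $\delta_r\le1/10$.
\end{claim}
\begin{proof}
Put $\delta=\sqrt{kw/N}=1/(20k)$. We show that $\delta_1\le B\delta$ and $\delta_t\le B(\delta_{t-1}+\delta)$. These imply $\delta_r\le2B^r\delta\le1/10$. By averaging, it is enough to consider deterministic protocols.

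Whatever the value of $a_j$, the map $J_j$ is a uniformly random isometry, and the list of a single machine consists of independent, identically distributed entries. So the input of a single machine is independent of $a_j$. For $t=1$ each group is one machine, and hence $\delta_1\le Bw/N\le B\delta$.

Let $t\ge2$ and fix a group $j$. Write $Y=(Y^i)_i$ for its sample from $\Dc_{t-1}$, and $\pi=(\pi_i)_i$ for its messages in the first round. Let $Z$ consist of $O$, $a_j$ and the inputs of all machines outside the group. Then $Y$ is independent of $Z$. Given $(Z,Y)$, the lists of the machines in the group are independent, and the law of list $i$ depends only on $a_j$ and $Y^i$. The mutual information therefore satisfies
\[\mathrm I(Y;\pi\mid Z)\le\sum_i\mathrm I(Y^i;\pi_i\mid Z)=\sum_i\frac1N\sum_{a=1}^N\mathrm I(Y^i_a;\pi_i\mid J_j)\le\frac{kw}N .\]
For the equality, note that $\pi_i$ is a function of $J_j$ and list $i$, that this list is independent of $Z$, and that $a_j$ is uniform and independent of $J_j$. The last inequality holds because the entries of a list are independent, $\pi_i$ has $w$ bits, and the group has at most $k$ machines. By Pinsker's inequality, the law of $(Z,\pi,Y)$ is within total variation distance $\delta$ of the product of the laws of $(Z,\pi)$ and $Y$.

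We use this to build a protocol for $\Dc_{t-1}$. On input $Y$, the machines sample $(Z,\pi)$ with public randomness. Machine $i$ privately samples its list from its conditional law given $(Z,Y^i,\pi_i)$. If that law is undefined, it takes any list with $Y^i_{a_j}=Y^i$. The machines then simulate the remaining $t-2$ rounds, computing the messages from outside the group from $Z$ and the transcript. Each machine finally names those of its chosen vectors that have $a=a_j$.

Since $\pi_i$ depends only on $Z$ and list $i$, in the original experiment the lists are independent given $(Z,\pi,Y)$, and they have exactly the laws used in the simulation. The outcomes of the two experiments are thus within distance $\delta$. So group $j$ names a target with probability at most $\delta_{t-1}+\delta$, and a union bound over the groups completes the proof.
\end{proof}

\section{Conclusion}

Running Greedy again, with feedback from the pool, improves the factor $k^k$ of composable coresets to $O(k^{1/r})^k$ after $r$ rounds, and the exponent $1/r$ cannot be improved. For polynomially many machines and polynomial dimension, we determined the number of rounds needed for every factor $\gamma^k$ up to a constant. It is $\Theta(\log k/\log\log k)$ when $\gamma$ is a large constant. For fixed $r$, our bounds on $\gamma$ still differ by a polylogarithmic factor. Theorem~\ref{thm:fast} bounds only communication, and it would be interesting to achieve its number of rounds with a greedy rule and $O(k)$ vectors per post. We also do not know whether $o(\log k)$ rounds suffice when the number of machines is unrestricted.

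\end{document}
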